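# The composition limit of junta complexity and the gates that amplify it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the approximate junta complexity of iterated boolean functions. Let $f$ be a balanced function of $n\ge2$ relevant variables, with influences $I_1,\dots,I_n$. For every fixed error in $(0,\frac12)$, approximating the $d$-fold self-composition of $f$ takes $\Lambda^{d+o(d)}$ variables, where
$$\Lambda=\min_{0\le\theta<1}\big(I_1^\theta+\dots+I_n^\theta\big)^{1/(1-\theta)}.$$
We also find this number up to constant factors. It is $\Theta(n^d)$, $\Theta(n^d/\sqrt d)$, or $\Theta(\Lambda^d d^{-3/(2-2\theta_*)})$, with $\theta_*$ the minimizer, according as the *geometric* mean of the influences is above, equal to, or below $1/n$. In the last case, keeping the most influential variables is wasteful by a factor of $\Theta(d)$.

We then show that the same geometric mean decides which gates, when iterated, satisfy a strong composition theorem of constant strength for junta complexity. It also gives the exact exponential rate at which they amplify error.

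## 1 Introduction

A function built from many layers of small gates can depend on all of its inputs and yet be predictable from a tiny fraction of them. Junta complexity measures this effect. We write $J_{\mathcal D}(F,\varepsilon)$ for the least number of variables from which $F$ can be predicted with error at most $\varepsilon$ under $\mathcal D$.

Blanc, Koch, Strassle, and Tan [BKST23] studied how this measure behaves under one layer of composition. At zero error it is multiplicative. At positive error, they showed that it is governed by the best division of the variable budget among the inner functions, as scored by the multivariate noise stability of the outer function.

Their theorem invites a question about many layers. *If a gate $f$ is composed with itself $d$ times, how many variables of the result matter?* A theorem for one layer does not answer this. It leaves an optimization problem at every gate, and its constant-factor losses in the error compound exponentially.

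**This work.** We answer the question up to constant factors for every balanced gate, and more generally for every gate that preserves the bias of its inputs (Theorem 1). Although one layer involves the entire noise stability polynomial of $f$, the answer depends only on the influences of $f$. We then identify the gates whose iterates strongly amplify the junta complexity of *other* functions (Theorem 2).

## 2 Our results and techniques

Throughout, $f:\{\pm1\}^n\to\{\pm1\}$ depends on all of its $n\ge2$ inputs. Let $F_0(x)=x$, and let $F_d=f\circ F_{d-1}$ be the disjoint composition, a function of $N=n^d$ variables. The variables are drawn independently from $\pi_\mu$, the distribution on $\{\pm1\}$ with mean $\mu\in(-1,1)$.

Except in Theorems 3 and 4, we assume that $\mathbb E[f]=\mu$. The main example is a balanced $f$ under the uniform distribution. An error $\varepsilon$ is *nontrivial* if $0<\varepsilon<\frac{1-|\mu|}2$, the upper limit being the error of the best constant. Implied constants may depend on $f$, $\mu$, and $\varepsilon$.

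**Notation.** The influence $I_i$ is the probability that flipping input $i$ flips $f$. Define
$$Z(\theta)=\sum_{i=1}^n I_i^\theta,\qquad \Lambda(f)=\min_{0\le\theta<1}Z(\theta)^{1/(1-\theta)},\qquad \Gamma(f)=n\Big(\prod_{i=1}^nI_i\Big)^{1/n}.$$
Thus $\Gamma$ is the total influence with the arithmetic mean replaced by the geometric mean. The total influence always exceeds $1$, but $\Gamma$ need not. The minimizer $\theta_*$ is unique, and it is positive exactly when $\Gamma<1$ (Section 8.1).

### 2.1 First main result: The composition limit of junta complexity

#### 2.1.1 Context and motivation: Three natural guesses

Our running example is the Toffoli gate $t_n=x_1\oplus(x_2\wedge\dots\wedge x_n)$ under the uniform distribution. It has $\Gamma(t_n)^n=n^n2^{-(n-1)(n-2)}$. The results below refute each of the following guesses.

**Guess 1: A constant fraction of the variables is always needed.** Every variable of $F_d$ is relevant, and $F_d$ becomes very sensitive to noise. The guess is correct for $t_4$. For $t_5$, however, $N^{1-\Omega(1)}$ variables suffice for any fixed error.

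**Guess 2: The growth rate is submultiplicative.** One expects to approximate a composition by composing approximators, as in query complexity. But the growth rate is $2$ for $\mathrm{XOR}_2$, about $5.05$ for $t_6$, and $12$ for $\mathrm{XOR}_2\circ t_6$.

**Guess 3: One should keep the most influential variables.** This is the rule behind Friedgut's junta theorem [Fri98]. It attains the right exponential rate, but it can lose an unbounded factor.

#### 2.1.2 Our limit theorem

> **Theorem 1 (Part I: The composition limit).** For every nontrivial $\varepsilon$,
> $$\lim_{d\to\infty}J(F_d,\varepsilon)^{1/d}=\Lambda(f).$$

Since $Z$ is multiplicative under composition, $\Lambda(g\circ f)\ge\Lambda(g)\Lambda(f)$, with equality if and only if the two gates have the same $\theta_*$. In the limit, junta complexity is therefore *super*multiplicative.

> **Theorem 1 (Part II: The exact order of growth).** For every nontrivial $\varepsilon$,
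> $$J(F_d,\varepsilon)=\begin{cases}\Theta(n^d)&\text{if }\Gamma>1,\\ \Theta(n^d/\sqrt d)&\text{if }\Gamma=1,\\ \Theta\big(\Lambda^d\,d^{-\frac{3}{2(1-\theta_*)}}\big)&\text{if }\Gamma<1.\end{cases}$$

In particular, for balanced $f$, errors $0.499$ and $0.001$ cost the same up to a constant factor.

All three cases occur. The gate $t_4$ has $\Gamma>1$, and $t_6$ has $\Gamma<1$ with $\theta_*\approx0.458$. For $\Gamma=1$, take the parity of three variables and three ANDs of arities $2,3,8$, all disjoint. Its sixteen influences have product $2^{-2-6-56}=16^{-16}$.

Call a set of variables *ranked* if no variable outside it is more influential than a variable inside it.

**Corollary 2.1 (The price of ranking by influence).** If $\Gamma<1$ and $\varepsilon$ is nontrivial, the smallest ranked set from which $F_d$ can be predicted with error at most $\varepsilon$ has size $\Theta(d)\cdot J(F_d,\varepsilon)$.

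Theorem 4, in Section 7, extends Part I to exponentially small errors and to gates whose output bias changes from layer to layer.

### 2.2 Second main result: Which gates amplify junta complexity

We now use $F_d$ as the outer function. A strong composition theorem, in the sense of [BKST23], amplifies size and error together. It has constant strength if a coarse approximator for $F_d\circ u$ needs $\Omega(N)$ times as many variables as a fine approximator for $u$. In [BKST23] such statements are reduced to the stability of the outer function under partial noise, which is then analyzed for symmetric functions. For iterated gates we obtain an exact criterion.

> **Theorem 2.** Fix a nontrivial $\varepsilon$.
>
> 1. If $\Gamma>1$, there are $c,C>0$ such that for all large $d$, all boolean functions $u$, and all distributions $\mathcal D$ with $\mathbb E_{\mathcal D}[u]=\mu$,
> $$J_{\mathcal D^N}(F_d\circ u,\varepsilon)\ge cN\cdot J_{\mathcal D}(u,C\,\Gamma^{-d}).$$
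> 2. For every $\rho>\max(1,\Gamma)$, there are $u$ and $\mathcal D$, depending on $d$ and with $\mathbb E_{\mathcal D}[u]=\mu$, such that
> $$J_{\mathcal D^N}(F_d\circ u,\varepsilon)=o(N)\cdot J_{\mathcal D}(u,\rho^{-d}).$$

If $\Gamma\le1$, Theorem 1 shows that a factor $\Omega(N)$ is impossible even when $u$ is a single bit. So iterating $f$ gives constant strength if and only if $\Gamma>1$, and the optimal rate of error amplification is then $\Gamma$ per layer.

### 2.3 Techniques: Cuts, flows, and a random walk

Our starting point applies to any read-once formula. Give a wire $v$ the weight $\sigma_v^2\,\mathrm{piv}(v)$, where $\sigma_v^2$ is its variance and $\mathrm{piv}(v)$ is the probability that flipping it flips the output. Let $\mathrm{cut}(U)$ be the least weight of a set of wires meeting every path from a variable outside $U$ to the output. Let $\mathrm{err}(U)$ be the error of the best predictor that reads only $U$.

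**Theorem 3 (Junta error is a minimum cut).** For a read-once formula of depth $d\ge1$, with arbitrary gates of fan-in at most $n$ and independent nonconstant inputs,
$$\frac{\mathrm{cut}(U)}{4nd}\le \mathrm{err}(U)\le\frac{\mathrm{cut}(U)}2.$$

The loss is linear in the depth, and this dependence is necessary. The theorem also explains the failure of Guess 3: influential variables can be cheap to discard together if they all lie behind one light wire.

To choose a cut, we follow a suitably tilted random path down the formula. The logarithm of a wire's weight divided by its probability of being visited performs a random walk. The exponent $\theta_*$ makes this walk driftless when $\Gamma\le1$. We keep the variables whose walk stays above a barrier, and we prove optimality by constructing a flow of small energy.

## 3 Other related work

**Composition limits.** Growth rates under self-composition were studied by Tal [Tal13] and by Gilmer, Saks, and Srinivasan [GSS16] for measures such as block sensitivity and certificate complexity. Al-Dhalaan and Ben-David [AB26] study them for query complexity. These are worst-case measures. We know of no earlier treatment of approximate junta complexity.

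**Sparse reconstruction.** Galicza and Pete [GP20] showed that $o(N)$ variables give vanishing information about a transitive function of $N$ i.i.d. bits. This implies Theorem 1 for transitive gates, which always have $\Gamma>1$. Our results remove the symmetry assumption and show exactly when $o(N)$ variables do suffice.

**Borrowed tools.** The recursive structure of the Fourier spectrum of a composition is standard (see, e.g., [OT13]), and Lemma 6.1(b) is the identity at the core of [BKST23]. The use of cuts and flows to estimate percolation on trees is due to Lyons [Lyo90, Lyo92]. The upper bound in Section 7 is Stechkin's thresholding argument (see [DeV98]).

The $\frac32$ in Theorem 1 is Bramson's correction [Bra78], established for branching random walks in [AR09, HS09]. Our second moment calculation adapts that of Aïdékon and Shi [AS10], and logarithmically curved barriers are also standard in that literature. Those works locate the extreme particle of a random tree. Our problem is to find the smallest *deterministic* set that is likely to contain all of its leaves.

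## 4 Discussion and future work

We do not determine the leading constants in Theorem 1. These may depend on more than the influences, and it is unclear whether the normalized complexity converges.

Our arguments also need independence between blocks. For the recursive hard distributions used in query complexity, sibling wires are correlated, and we do not know what should replace $\Lambda$.

## 5 Preliminaries

Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line.

**Formulas.** A read-once formula is a tree with root $o$, each of whose gates depends on all of its inputs. The children of $v$ are $v1,v2,\dots$, and $w|k$ is the depth-$k$ ancestor of a leaf $w$. The value at $v$ is $y_v$, its variance is $\sigma_v^2>0$, and $\sigma=\sigma_o$.

To treat $F_d$ and $F_d\circ u$ together, we let each leaf value $y_w$ be a function of its own block of variables, with different blocks independent. The formula is *plain* if each block is just the bit $y_w$.

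**Unexplained variance.** For a set $U$ of variables, put
$$h_v=\mathbb E\big[\mathrm{Var}(y_v\mid x_U)\big]/\sigma_v^2,\qquad h=h_o.$$
In a plain formula, $h_w=\mathbf 1[w\notin U]$ at the leaves. With $M=\mathbb E[y_o\mid x_U]$, we have $\mathrm{err}(U)=(1-\mathbb E|M|)/2$ and $\mathbb EM^2=1-\sigma^2h$. Since $\mathbb EM^2\le\mathbb E|M|\le\sqrt{\mathbb EM^2}$,
$$\frac{\sigma^2h}4\le\frac{1-\sqrt{1-\sigma^2h}}2\le\mathrm{err}(U)\le\frac{\sigma^2h}2.\tag{1}$$

**Random walks.** Let $S_0=0,S_1,\dots$ have i.i.d., bounded, nonconstant steps of mean zero. There are $c,C,K>0$ such that the following hold for all $k,a,s\ge0$ and all real $x$.

- **(W1)** $\Pr[x\le S_k\le x+s]\le C(1+s)(k+1)^{-1/2}$.
- **(W2)** $c(k+1)^{-1/2}\le\Pr[\min_{i\le k}S_i\ge-a]\le C(1+a)(k+1)^{-1/2}$.
- **(W3)** $\Pr[\min_{i\le k}S_i\ge0,\ S_k\le s]\le C(1+s)^2(k+1)^{-3/2}$.
- **(W4)** For large even $d$ and $L=\frac32\log d$,
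$$\Pr\Big[\min_{i\le d/2}S_i\ge0,\ \min_{d/2<i\le d}S_i\ge L,\ S_d\le L+K\Big]\ge cd^{-3/2}.$$
- **(W5)** For large $d$ and $|x|\le\sqrt d$, we have $\Pr[x<S_d\le x+K]\ge cd^{-1/2}$.

The first four are (A.1)–(A.3) and Lemmas A.1 and A.3 in the arXiv version of [AS10]. The last follows from the local limit theorems of Gnedenko and Stone (see [Sto65]). All five allow lattice steps.

## 6 Cuts and flows in read-once formulas

### 6.1 The spectral tree

Let $\phi_v=(y_v-\mathbb Ey_v)/\sigma_v$. The Fourier expansion of the gate at $v$ has the form
$$\phi_v=\sum_{A\ne\emptyset}a_v(A)\prod_{i\in A}\phi_{vi},\qquad\sum_Aa_v(A)^2=1.$$
Independently for each gate, draw a set $A_v$ with probabilities $a_v(A)^2$. Let $\mathcal T$ be the random subtree that contains $o$, and that contains $vi$ exactly when it contains $v$ and $i\in A_v$. Put $q(v)=\Pr[v\in\mathcal T]$.

**Lemma 6.1.**

(a) $q(v)=\sigma_v^2\,\mathrm{piv}(v)/\sigma^2$.

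(b) $1-h_v=\mathbb E\prod_{i\in A_v}(1-h_{vi})$ at every gate $v$.

(c) If each leaf $w$ is marked independently with probability $h_w$, then $h$ is the probability that $\mathcal T$ contains a marked leaf.

*Proof.* The probability $\Pr[i\in A_v]$ is the expected variance of $\phi_v$ given the other children. It therefore equals $\sigma_{vi}^2/\sigma_v^2$ times the probability that input $i$ is pivotal for the gate. Along a path, these pivotality events depend on disjoint subtrees. Multiplying gives (a).

The variables $M_i=\mathbb E[\phi_{vi}\mid x_U]$ are independent, with mean $0$ and second moment $1-h_{vi}$. Hence the terms of $\mathbb E[\phi_v\mid x_U]=\sum_Aa_v(A)\prod_{i\in A}M_i$ are orthogonal. Taking second moments gives (b), and (c) follows by induction. ∎

### 6.2 Upper and lower bounds on error

**Lemma 6.2 (Cuts).** In a plain formula, suppose a set $\Pi$ of vertices meets every path from $o$ to a leaf outside $U$. Then $h\le\sum_{v\in\Pi}q(v)$.

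*Proof.* Apply Lemma 6.1(c) and a union bound. ∎

For a measure $\psi$ on the leaves, let $\psi(v)$ denote its mass below $v$.

**Lemma 6.3 (Flows).** Suppose all fan-ins are at most $n$. If $\psi\neq0$ is supported on leaves with $h_w\ge\delta>0$, then
$$h\ge\psi(o)^2\Big/\bigg((n-1)\sum_{v\ne o}\frac{\psi(v)^2}{q(v)}+\frac1\delta\sum_{\text{leaves }w}\frac{\psi(w)^2}{q(w)}\bigg).$$
In particular, if the formula is plain and $\psi$ vanishes on $U$, then $h\ge\psi(o)^2/(n\mathcal E)$, where $\mathcal E=\sum_{v\ne o}\psi(v)^2/q(v)$.

*Proof.* Summing over the support of $\psi$, let
$$Y=\sum_w\frac{\psi(w)}{q(w)h_w}\mathbf 1[w\in\mathcal T\text{ and $w$ is marked}].$$
Then $\mathbb EY=\psi(o)$, and $h\ge\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$. The diagonal terms of $\mathbb EY^2$ total at most $\delta^{-1}\sum_w\psi(w)^2/q(w)$.

Group the other pairs of leaves by their last common ancestor $v$, and write $z_i=\psi(vi)/q(vi)$. The choices made below different children are independent, so these pairs contribute
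$$\sum_{i\ne j}\Pr[vi,vj\in\mathcal T]\,z_iz_j\le(n-1)\sum_iq(vi)z_i^2,$$
where we used $2z_iz_j\le z_i^2+z_j^2$. Now sum over $v$. ∎

*Proof of Theorem 3.* The upper bound follows from (1) and Lemmas 6.1(a) and 6.2. For the lower bound, assume $\mathrm{cut}(U)>0$. By max-flow min-cut, there is a measure $\psi$ on the leaves outside $U$ with $\psi(v)\le q(v)$ for all $v$ and $\psi(o)=\mathrm{cut}(U)/\sigma^2$. Then $\mathcal E\le\sum_{v\ne o}\psi(v)\le d\,\psi(o)$, so $h\ge\psi(o)/(nd)$. Apply (1). ∎

To see that the factor $d$ is needed, take recursive three-bit majority on uniform inputs, and discard the leaves of a complete binary subtree of depth $d$. The minimum cut is $1$. Lemma 6.1(b) gives the recursion $h\mapsto h-h^2/4$, so the error is $\Theta(1/d)$.

We will obtain flows by restricting a probability distribution $p$ to a set of leaves. Put $V(v)=\log(q(v)/p(v))$. Any such restriction $\psi$ satisfies
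$$\psi(v)^2/q(v)\le\psi(v)e^{-V(v)}.\tag{2}$$

### 6.3 From large error to small error

The next lemma says that a weak approximator must approximate some subformula well. Write $\mu_j=\mathbb E[F_j]$.

**Lemma 6.4 (Descent).** Suppose $\sup_j|\mu_j|<1$. There is $\kappa>0$ such that the following hold in $F_d$, and in $F_d\circ u$ whenever $\mathbb E[u]=\mu$.

(a) Every gate has $\Pr[|A_v|\ge2]\ge\kappa$.

(b) If $\mathrm{err}(U)\le\varepsilon\le\frac{1-|\mu_d|}2-\gamma$ with $\gamma>0$, then for each $\ell\le d$ some vertex $v$ of depth $\ell$ has $h_v\le\varepsilon\gamma^{-2}(1+\kappa)^{-\ell}$.

*Proof.* A boolean affine function has at most one relevant variable, so $f$ has degree at least $2$. Let $A$ index a monomial of maximum degree, with coefficient $\hat f(A)\ne0$. Then $a_v(A)=\hat f(A)\sigma_{v1}^{|A|}/\sigma_v$, which is bounded away from zero. This proves (a).

By (1), $\sigma^2h\le4\varepsilon$ and $1-\sigma^2h\ge(1-2\varepsilon)^2\ge\mu_d^2+4\gamma^2$. Since $\sigma^2=1-\mu_d^2$, we get $h/(1-h)\le\varepsilon/\gamma^2$.

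Now let $v$ be a gate with $h_v<1$, and let $\eta=\min_ih_{vi}$. Lemma 6.1(b) and part (a) give $1-h_v\le(1-\eta)(1-\kappa\eta)$. Hence $\eta<1$ and
$$\frac{h_v}{1-h_v}\ge\frac\eta{1-\eta}\cdot\frac{1+\kappa-\kappa\eta}{1-\kappa\eta}\ge(1+\kappa)\frac\eta{1-\eta}.$$
Descending $\ell$ times to a minimizing child proves (b). ∎

## 7 The composition limit

We prove a generalization of Theorem 1, Part I, which does not assume $\mathbb E[f]=\mu$. Let $I_i(t)$ be the influences of $f$ under $\pi_t$, and let $Z_t(\theta)=\sum_iI_i(t)^\theta$.

**Theorem 4.** Suppose $\sup_j|\mu_j|<1$, and suppose the empirical distribution of $\mu_0,\dots,\mu_{d-1}$ converges weakly to $\nu$. Put $P(\theta)=\int\log Z_t(\theta)\,d\nu(t)$. Let $\varepsilon_d=e^{-\beta d+o(d)}$ with $\beta\ge0$, and assume $\varepsilon_d\le\frac{1-|\mu_d|}2-\gamma$ for a fixed $\gamma>0$. Then
$$\lim_{d\to\infty}\frac1d\log J(F_d,\varepsilon_d)=\min_{0\le\theta<1}\frac{P(\theta)+\beta\theta}{1-\theta}.$$

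Part I is the case where $\beta=0$ and $\nu$ is the point mass at $\mu$.

### 7.1 Proof of the upper bound

Identify leaves with words in $[n]^d$. Then $\mathrm{piv}(w)=\prod_{k=1}^dI_{w_k}(\mu_{d-k})$, so
$$W:=\sum_w\mathrm{piv}(w)^\theta=\prod_{j<d}Z_{\mu_j}(\theta)=e^{dP(\theta)+o(d)}.$$
Keep the leaves with $\mathrm{piv}(w)>s:=(\varepsilon_d/W)^{1/(1-\theta)}$. The other leaves form a cut of weight at most $s^{1-\theta}W=\varepsilon_d$, so the error is at most $\varepsilon_d$ by Theorem 3. The number kept is at most $s^{-\theta}W=(W\varepsilon_d^{-\theta})^{1/(1-\theta)}$. ∎

### 7.2 Proof of the lower bound

All variances and influences are bounded away from zero. Hence $P$ is smooth, and $q(v)=\Theta(\mathrm{piv}(v))$ uniformly. Lemma 6.4(a) gives $\sum_wq(w)\ge(1+\kappa)^d$, so $P(1)>0$. The minimum is therefore attained at some $\theta<1$.

Put $m=P(\theta)+(1-\theta)P'(\theta)$. The objective has derivative $(m+\beta)/(1-\theta)^2$ at $\theta$. Thus $m\ge-\beta$, with equality if $\theta>0$. It follows that the minimum equals $H:=P(\theta)-\theta P'(\theta)$.

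Draw a leaf $w\sim p$ with independent letters, where $\Pr[w_k=i]\propto I_i(\mu_{d-k})^\theta$. For continuous $g$, weak convergence gives $\sum_{j=d-k}^{d-1}g(\mu_j)=k\int g\,d\nu+o(d)$, uniformly in $k\le d$. Therefore
$$\mathbb E\log p(w)=-Hd+o(d),\qquad\mathbb EV(w|k)=km+o(d)\ge-\beta d-o(d).$$
Fix a small $\delta>0$. Let $G$ be the set of leaves with $p(w)\le e^{-(H-\delta)d}$ and $V(w|k)\ge-(\beta+\delta)d$ for all $k$. Hoeffding's inequality and a union bound give $p(G)\ge\frac34$ for large $d$.

If $|U|\le\frac14e^{(H-\delta)d}$, the restriction $\psi$ of $p$ to $G\setminus U$ has mass at least $\frac12$. By (2), its energy satisfies $\mathcal E\le d\,\psi(o)e^{(\beta+\delta)d}$. Lemma 6.3 now shows that, for all large $d$,
$$|U|\le\tfrac14e^{(H-\delta)d}\quad\Longrightarrow\quad h\ge\frac{e^{-(\beta+\delta)d}}{2nd}.\tag{3}$$

Finally, suppose $\mathrm{err}(U)\le\varepsilon_d$. Lemma 6.4 with $\ell=\lceil3\delta d/\log(1+\kappa)\rceil$ gives a vertex with $h_v\le e^{-(\beta+3\delta)d+o(d)}$. Its subformula is a copy of $F_{d-\ell}$. Applying (3) to that copy yields $|U|>\frac14e^{(H-\delta)(d-\ell)}$ for large $d$. Let $d\to\infty$ and then $\delta\to0$. ∎

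## 8 The exact order of growth

From here on $\mathbb E[f]=\mu$, so $q(v)=\mathrm{piv}(v)$. This section proves Theorem 1, Part II, for $\Gamma\le1$. The case $\Gamma>1$ follows from Theorem 2(1), proved in Section 9, by taking $u$ to be a single bit.

### 8.1 The tilted walk

Let $P=\log Z$ and $m(\theta)=P(\theta)+(1-\theta)P'(\theta)$. The derivative of $P(\theta)/(1-\theta)$ has the sign of $m(\theta)$. Moreover,
$$m(0)=\log\Gamma,\qquad m(1)=\log\mathbb E|A_o|>0,\qquad m'(\theta)=(1-\theta)P''(\theta).$$
If all influences are equal, $m$ is a positive constant. Otherwise it is strictly increasing. Hence $\theta_*$ is unique, it is positive exactly when $\Gamma<1$, and $m(\theta_*)=\max(0,\log\Gamma)$.

Draw $w\sim p$ with i.i.d. letters of law $p_i=I_i^{\theta_*}/Z(\theta_*)$, and put $S_k=V(w|k)$. This is a random walk with bounded steps $\log(I_i/p_i)$ of mean $m(\theta_*)$. For $\Gamma\le1$ the steps have mean zero, and they are nonconstant because $\mathbb Ee^{S_1}=Z(1)>1$.

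Put $\lambda=\theta_*/(1-\theta_*)$, so that $1+\lambda=1/(1-\theta_*)$. From $p(w)=q(w)^{\theta_*}Z(\theta_*)^{-d}$ and $q(w)=p(w)e^{V(w)}$, we get $1/p(w)=\Lambda^de^{-\lambda V(w)}$. Thus every set $U$ of leaves satisfies
$$|U|=\Lambda^d\,\mathbb E\big[e^{-\lambda S_d}\mathbf 1[w\in U]\big].\tag{4}$$

**Lemma 8.1 (Barrier estimate).** Let $\Gamma\le1$. For all $k,a,s\ge0$ and all real $y$, the event
$$S_i\ge-a\ \ (i\le k/3),\qquad S_{k-j}\ge y-2\log(1+j)\ \ (0\le j\le k/3),\qquad S_k\le y+s$$
has probability at most $C(1+a)(1+s)^3(k+1)^{-3/2}$.

*Proof.* We may assume $k\ge3$. Let $r=\lfloor k/3\rfloor$. The event imposes conditions on three independent groups of steps.

- The first $r$ steps keep the walk at or above $-a$. By (W2), this has probability at most $C(1+a)/\sqrt r$.
- The reversed walk $R_j=S_{k-j}-S_k$ satisfies $R_j\ge-s-2\log(1+j)$ for $j\le r$.
- Given those two groups, the sum of the middle steps lies in a specified interval of length $s$. By (W1), this has probability at most $C(1+s)/\sqrt r$.

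To bound the second condition, let $j$ be a time at which $R$ attains its minimum on $[0,r]$. For fixed $j$, the walk $(R_{j-i}-R_j)_{i\le j}$ is distributed as $S$. It must stay nonnegative and end at or below $s+2\log(1+j)$. The independent walk $(R_{j+i}-R_j)_{i\le r-j}$ must also stay nonnegative. By (W3), and by (W2) for $-S$, the probability is at most
$$C\sum_{j=0}^r\frac{(1+s+2\log(1+j))^2}{(j+1)^{3/2}(r-j+1)^{1/2}}\le\frac{C(1+s)^2}{\sqrt r}.$$
Multiplying the three bounds proves the lemma. ∎

### 8.2 Proof of the upper bounds

Given a barrier $b_0,\dots,b_d$ with $b_0<0$, let $\tau$ be the first $k$ with $S_k<b_k$, or $\infty$ if there is none. Keep the set $U$ of leaves with $\tau>d$. Cutting each other path at time $\tau$, Lemma 6.2 gives
$$h\le\sum_{k=1}^de^{b_k}\Pr[\tau=k].\tag{5}$$

**The case $\Gamma=1$.** Here $\lambda=0$ and $\Lambda=n$. Take $b_k=\log\varepsilon$. Then $h\le\varepsilon$ by (5), and $|U|=O(n^d/\sqrt d)$ by (4) and (W2).

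**The case $\Gamma<1$.** For a constant $a>0$, take
$$b_k=\frac32\log\frac{d+1}{d+1-k}-a.$$
Note that $b_k\ge-a$ and $0\le b_k-b_{k-j}\le\frac32\log(1+j)$. Let $B$ bound the absolute step size. On the event $\tau=k$ we have $b_k-B-2\le S_k<b_k$. Lemma 8.1, with $y=b_k-B-2$ and $s=B+2$, therefore gives $\Pr[\tau=k]\le C(1+a)k^{-3/2}$. By (5),
$$h\le C(1+a)e^{-a}\sum_{k=1}^d\Big(\frac1k+\frac1{d+1-k}\Big)^{3/2}\le C(1+a)e^{-a}.$$
Fix $a$ large enough that this is at most $\varepsilon$. Since $\lambda>0$, equation (4) and Lemma 8.1 with $y=b_d$ give
$$|U|\le\Lambda^d\sum_{s\ge1}e^{-\lambda(b_d+s-1)}\Pr[\tau>d,\ S_d\le b_d+s]\le C\Lambda^de^{-\lambda b_d}d^{-3/2}=O\big(\Lambda^dd^{-\frac32(1+\lambda)}\big).$$
In both cases, $\mathrm{err}(U)\le\varepsilon$ by (1). ∎

### 8.3 Proof of the lower bounds

It suffices to find a constant $\eta_0>0$ such that, for large even $d$, every $U$ with $h<\eta_0$ has the claimed size. Indeed, for any nontrivial $\varepsilon$, Lemma 6.4 provides a vertex with $h_v<\eta_0$ at a bounded depth $\ell$, which we can choose so that $d-\ell$ is even. Passing to this subformula costs only a constant factor.

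Let $G$ be a set of leaves, and let $r(v)=\Pr[w\in G\mid w\text{ lies below }v]$. The restriction $\psi$ of $p$ to $G\setminus U$ has $\psi(v)\le p(v)r(v)$. Hence
$$\mathcal E\le\sum_{k=1}^dE_k,\qquad E_k:=\mathbb E\big[e^{-S_k}r(w|k)^2\big].$$
In each case we will choose $G$ so that $\sum_kE_k=O(p(G)^2)$. Lemma 6.3 then gives a constant $\eta_0>0$ such that
$$h<\eta_0\quad\Longrightarrow\quad p(G\cap U)>p(G)/2.\tag{6}$$

**The case $\Gamma=1$.** Let $G=\{\min_{k\le d}S_k\ge0\}$. By (W2), $p(G)\ge c/\sqrt d$. The quantity $r(w|k)$ vanishes unless $\min_{i\le k}S_i\ge0$, in which case it is at most $C(1+S_k)(d-k+1)^{-1/2}$. Splitting the values of $S_k$ into unit intervals and using (W3), we get
$$E_k\le Ck^{-3/2}(d-k+1)^{-1}.$$
These terms sum to $O(1/d)$. Since $p$ is uniform, (6) gives $|U|\ge cn^d/\sqrt d$.

**The case $\Gamma<1$.** Let $G$ be the event in (W4), so $p(G)\ge cd^{-3/2}$. Put $L_k=0$ for $k\le d/2$ and $L_k=L$ otherwise. Let $X_k=S_k-L_k$, and let $\mathcal B_k$ be the event that $X_i\ge0$ for all $i\le k$.

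Outside $\mathcal B_k$ we have $r(w|k)=0$. On $\mathcal B_k$, apply Lemma 8.1 to the remaining $d-k$ steps, with $a=X_k$, $y=L-S_k$, and $s=K$. This is valid because the last third of those steps lies after time $d/2$. We obtain $r(w|k)\le C(1+X_k)(d-k+1)^{-3/2}$, and so
$$E_k\le\frac{Ce^{-L_k}M_k}{(d-k+1)^3},\qquad M_k:=\mathbb E\big[(1+X_k)^2e^{-X_k}\mathbf 1_{\mathcal B_k}\big].$$
We always have $M_k\le C$. If $k\le d/2$ or $k>3d/4$, the barrier is constant on $[2k/3,k]$. Lemma 8.1 then gives $\Pr[\mathcal B_k,\ X_k\le s]\le C(1+s)^3k^{-3/2}$, and hence $M_k\le Ck^{-3/2}$. Since $e^{-L}=d^{-3/2}$,
$$\sum_kE_k\le C\sum_{k\le d/2}\frac{d^{-3}}{k^{3/2}}+C\sum_{d/2<k\le3d/4}d^{-9/2}+C\sum_{k>3d/4}\frac{d^{-3}}{(d-k+1)^3}=O(d^{-3}).$$
So (6) holds. Every leaf of $G$ has $V\le L+K$, and (4) yields
$$|U|\ge\Lambda^de^{-\lambda(L+K)}p(G)/2=\Omega\big(\Lambda^dd^{-\frac32(1+\lambda)}\big).\qquad∎$$

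### 8.4 Proof of Corollary 2.1

Among leaves, $V(w)=(1-\theta_*)\log q(w)+d\log Z(\theta_*)$ is strictly increasing in the influence $q(w)$.

For the upper bound, the set $\{w:V(w)\ge b_d\}$ is ranked and contains the set $U$ of Section 8.2. By (4) and (W1), its size is $O(\Lambda^dd^{-1/2-3\lambda/2})$.

For the lower bound, a ranked set remains ranked inside any subformula. As in Section 8.3, we may therefore assume that $d$ is even and $h<\eta_0$. By (6), the set contains a leaf with $V\le L+K$. Being ranked, it contains every leaf with $L+K<V\le L+2K$. By (4) and (W5), there are $\Omega(\Lambda^dd^{-1/2-3\lambda/2})$ such leaves.

Both bounds are of order $d\cdot J(F_d,\varepsilon)$. ∎

## 9 Strong composition theorems from iterated gates

### 9.1 Proof of Theorem 2(1)

Since $\Gamma>1$, the distribution $p$ is uniform and the walk has drift $m=\log\Gamma>0$. In a formula of depth $d'$, let
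$$G=\{S_k\ge mk/2-a\text{ for all }k\le d',\ \text{ and }\ S_{d'}\ge md'\}.$$
By the strong law of large numbers, a large constant $a$ makes the first condition hold with probability at least $\frac{11}{12}$. The second holds with probability at least $\frac13$ for large $d'$, by the central limit theorem, or trivially if the steps are constant. Thus $p(G)\ge\frac14$.

Put $\delta=\Gamma^{-d'}$, and suppose at most $n^{d'}/8$ leaves have $h_w<\delta$. Let $\psi$ be the restriction of $p$ to the leaves of $G$ with $h_w\ge\delta$. Then $\psi(o)\ge\frac18$, and (2) gives
$$\sum_{v\ne o}\frac{\psi(v)^2}{q(v)}\le\sum_{k\ge1}e^{a-mk/2}=O(1),\qquad\frac1\delta\sum_w\frac{\psi(w)^2}{q(w)}\le1.$$
By Lemma 6.3, $h\ge\eta_0$ for a constant $\eta_0>0$ that depends only on $f$ and $\mu$.

Now suppose $F_d\circ u$ can be predicted from $U$ with error at most $\varepsilon$. Lemma 6.4 gives a vertex $v$ with $h_v<\eta_0$ at a depth $\ell=\ell(f,\mu,\varepsilon)$. Apply the previous paragraph below $v$, with $d'=d-\ell$. More than $n^{d-\ell}/8$ blocks must have $h_w<\Gamma^{\ell-d}$. By (1), each such block contains at least $J_{\mathcal D}(u,\Gamma^{\ell-d})$ variables of $U$. This proves the claim with $c=n^{-\ell}/8$ and $C=\Gamma^\ell$. ∎

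### 9.2 Proof of Theorem 2(2)

Let $d$ be large. Define $u(z,x,y_1,\dots,y_d)$ to be $x$ if $z=-1$, and $\prod_iy_i$ if $z=1$. Under $\mathcal D$, draw $z$, $x$, and $y$ independently as follows:

- $z=1$ with probability $3\rho^{-d}/(1-|\mu|)$;
- $x\sim\pi_\mu$;
- the parity of $y$ is drawn from $\pi_\mu$, and $y$ is uniform among strings of that parity.

Then $\mathbb E[u]=\mu$. Any proper subset of the $y_i$ is independent of their parity. A predictor that misses some $y_i$ therefore errs with probability at least $\Pr[z=1]\cdot\frac{1-|\mu|}2>\rho^{-d}$. Hence $J_{\mathcal D}(u,\rho^{-d})\ge d$.

Fix $\rho'$ with $\Gamma<\rho'<\rho$. At each leaf with $q(w)\le(\rho'/n)^d$, replace $u$ by the variable $x$ of that block. Make these replacements one at a time. The leaf values remain i.i.d. with law $\pi_\mu$, so the replacement at $w$ changes the output with probability at most $q(w)\Pr[z=1]$. The total error is $O((\rho'/\rho)^d)=o(1)$.

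For a uniformly random leaf, $\frac1d\log(n^dq(w))$ tends to $\log\Gamma$ in probability. So only $o(N)$ blocks are left unreplaced, and the approximator reads at most $N+o(N)(d+2)=o(Nd)$ variables. ∎
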